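# Splitting Algorithms for Weakly Convex Penalties, Without Modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting algorithms minimize a sum of convex functions by treating the terms one at a time. We ask whether the same iterations converge when some terms are weakly convex and the others are just strongly convex enough to make the sum convex. We show that they do, for every averaged splitting algorithm with scalar coefficients and any number of terms, once the step-size is small. The terms handled by proximal steps need not be smooth, the sum need not be strongly convex, and the $o(1/k)$ rate of the convex theory is preserved. For the parallel proximal algorithm we find the best constant in the step-size bound. In the presence of linear operators or matrix-valued moduli, convergence can fail at every small step-size. For that setting we give a linear-algebraic condition that is sufficient for convergence and, for purely proximal algorithms acting on multichannel signals, also necessary.

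## I. Introduction

Splitting algorithms solve problems of the form
$$\min_{x\in\mathbb R^n}\; f_1(x)+\dots+f_m(x),\qquad m\ge2, \tag{1}$$
using the proximity operators $J_{\alpha f_i}$ or the gradients of the individual terms. Their theory is built for convex terms. In sparse signal processing, however, one often uses weakly convex penalties and makes them as non-convex as the data term allows. The sum is then convex with nothing to spare.

Bayram and Selesnick [1] proved that the Douglas-Rachford algorithm converges for two such terms, if the strongly convex term is smooth and the step-size obeys a bound. They reported that their analysis does not readily extend to the parallel proximal algorithm (PPXA) [2]. They also asked when algorithms designed for convex terms can be run unchanged in this setting. In this paper, we answer that question for averaged splitting algorithms.

### Splitting Algorithms for Convex Functions

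To allow for linear operators, we consider the more general problem
$$\min_{y\in V}\;\Big\{F(y)=\sum_{i=1}^m f_i(y_i)\Big\}, \tag{2}$$
where $V$ is a subspace of a product $Y=Y_1\times\dots\times Y_m$ of Euclidean spaces. Problem (1) corresponds to $V=\{(x,\dots,x)\}$, and the cost $\sum_i f_i(L_ix)$ to $V=\{(L_1x,\dots,L_mx)\}$.

**Definition 1.** A *splitting algorithm* with step-size $\alpha>0$ is an iteration on a Euclidean space $Z$ of the form
$$y^k=Cz^k-Du^k,\qquad u_i^k\in\alpha\,\partial f_i(y_i^k),\qquad z^{k+1}=z^k+Az^k+Bu^k. \tag{3}$$
Here $A,B,C,D$ are fixed linear maps and $D$ is block lower triangular. Each block $D_{ii}$ is either symmetric positive definite (a proximal step) or zero (a gradient step). We write $\mathcal F=\{i:D_{ii}=0\}$, and we require $f_i$ to have a Lipschitz gradient for $i\in\mathcal F$.

For $\xi=(z,u)\in Z\times Y$, we regard
$$z,\qquad u,\qquad y=Cz-Du,\qquad d=Az+Bu$$
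as linear functions of $\xi$. We call $\xi$ an *equilibrium* if $d=0$. The algorithm is *consistent* if the pairs $(y,u)$ arising from equilibria are exactly those in $V\times V^\perp$. In that case, the fixed points of the map $T:z^k\mapsto z^{k+1}$ encode the optimality conditions of (2).

An algorithm for (1) is *scalar* if $Z=(\mathbb R^n)^l$ and all blocks of $A,B,C,D$ are multiples of the identity, with coefficients independent of $n$.

**Definition 2.** A consistent scalar algorithm is *averaged* if there are $c,\sigma_0>0$ and a norm on $Z$, given by a fixed positive definite $l\times l$ matrix, such that
$$\|Tz-z^*\|^2+c\,\|Tz-z\|^2\le\|z-z^*\|^2 \tag{4}$$
for every $z$ and every fixed point $z^*$. This is required for $\alpha=1$, all $n$, and all proper closed convex $f_i$, with $\nabla f_i$ being $\sigma_0$-Lipschitz for $i\in\mathcal F$.

Averaged operators in the usual sense satisfy (4) [3]. The definition therefore covers the Douglas-Rachford and forward-backward algorithms, PPXA, the algorithms of Ryu [4], Malitsky and Tam [5], and Davis and Yin [6], and the families in [7], [8].

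### Splitting Algorithms in a Weakly Convex Setting

**Definition 3.** For a symmetric matrix $R$, a function $f$ is *$R$-convex* if $\tilde f=f-\frac12\langle\cdot,R\,\cdot\rangle$ is proper, closed and convex. We then set $\partial f(x)=Rx+\partial\tilde f(x)$. For $R=\mu I$ we say *$\mu$-convex*. Weak convexity corresponds to $\mu<0$.

Throughout the paper, we make the following assumptions.

- $(\mathrm A_1)$ Each $f_i$ is $Q_i$-convex, and $Q=\operatorname{diag}(Q_1,\dots,Q_m)$ satisfies $\langle v,Qv\rangle\ge0$ for $v\in V$.
- $(\mathrm A_2)$ There is a pair $(v,p)\in V\times V^\perp$ with $p\in\partial F(v)$.

By $(\mathrm A_1)$, any $v$ as in $(\mathrm A_2)$ solves (2). Conversely, $(\mathrm A_2)$ holds if (2) has a solution and $V$ meets the relative interior of $\operatorname{dom}F$. For problem (1) with $\mu_i$-convex terms, $(\mathrm A_1)$ reads $\sum_i\mu_i\ge0$.

Our main result is the following.

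**Proposition 1.** *For every averaged scalar algorithm there are constants $\varepsilon,K>0$ with the following property. Suppose $f_i$ is $\mu_i$-convex with $\sum_i\mu_i\ge0$ and $|\mu_i|\le M$, and $\nabla f_i$ is $M$-Lipschitz for $i\in\mathcal F$. If $\alpha\le\varepsilon/M$, then $z^k$ converges to a fixed point, and all $y_i^k$ converge to the same minimizer of (1). Moreover, for every fixed point $z^*$,*
$$\|z^{k+1}-z^k\|^2\le\frac{K\,\|z^0-z^*\|^2}{k+1},\qquad \|z^{k+1}-z^k\|^2=o(1/k). \tag{5}$$

We remark that the step-size depends neither on the dimension nor on the surplus $\sum_i\mu_i$, which may be zero. The rate (5) is the one known for convex terms [9].

For PPXA, the bound can be made explicit. Fix weights $\omega_i>0$ with sum one, write $\bar a=\sum_i\omega_ia_i$, and let $0<\lambda<1$. The iterations are
$$y_i^k=J_{\alpha f_i/\omega_i}(z_i^k),\qquad z_i^{k+1}=z_i^k+2\lambda\,(2\bar y^k-\bar z^k-y_i^k). \tag{6}$$

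**Proposition 2.** *Suppose $f_i$ is $\mu_i$-convex, $\sum_i\mu_i\ge0$, and*
$$\alpha\,\max_i\,|\mu_i|/\omega_i<1-\lambda. \tag{7}$$
*Then the sequence $z^k$ in (6) converges, and all $y_i^k$ converge to the same minimizer of (1). For every $m$ and $\lambda$, the statement becomes false if equality is allowed in (7).*

One might expect Prop. 1 to carry over to problem (2). It does not, and we can identify the obstruction. We first need the counterpart of Defn. 2.

**Definition 4.** A consistent algorithm is *dissipative* if there are an inner product on $Z$, a constant $c>0$, and a linear map $W:Z\to Y$ with $W_i=0$ for $i\notin\mathcal F$, such that
$$\|z+d\|^2+c\,\|d\|^2+2\langle y+Wd,u\rangle\le\|z\|^2\qquad\text{for all }\xi. \tag{8}$$

This is the inequality behind the usual convergence proofs. Every averaged scalar algorithm satisfies it (Lemma 5), and so does the standard primal-dual algorithm (Example 1).

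The directions with no convexity to spare form the subspace
$$\mathcal N=\{v\in V:\langle v,Qv\rangle=0\}.$$
By $(\mathrm A_1)$, $Q\mathcal N\subset V^\perp$. So for $v\in\mathcal N$, the functional $\xi\mapsto\langle Qv,2y+Wd\rangle$ vanishes on equilibria. Hence there is a unique linear map $H$ from $\mathcal N$ to the range of $d$ with
$$\langle Qv,\,2y+Wd\rangle=-\langle Hv,d\rangle\qquad\text{for all }v\in\mathcal N\text{ and all }\xi. \tag{9}$$

**Definition 5.** The algorithm is *compatible* with $Q$ if there are real numbers $q_1,\dots,q_m$ for which the bilinear form
$$\beta(\xi,\xi')=\langle Hy,z'\rangle-\sum_iq_i\langle y_i,u_i'\rangle$$
is symmetric on $\mathcal C=\{\xi:\ d=0,\ y\in\mathcal N\}$.

Checking compatibility amounts to solving a linear system in $m$ unknowns.

We call $V$ *irreducible* if it is not the product of two subspaces over complementary non-empty groups of indices. (If it is, (2) separates into two problems.) To run an algorithm *with $N$ channels* is to replace each space by its $N$th power. The linear maps, including $Q$, then act channel by channel, while each $f_i$ may couple the channels.

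**Proposition 3.** *Consider a dissipative algorithm for (2).*

*(a) Suppose it is compatible with $Q$, and $\nabla f_i$ is $\sigma$-Lipschitz for $i\in\mathcal F$. Then there is an $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, $z^k$ converges to a fixed point, $y^k$ converges to a solution of (2), and (5) holds. The constants $\alpha_0$ and $K$ depend only on the algorithm, $Q$ and $\sigma$, and not on the number of channels.*

*(b) Suppose it is not compatible with $Q$, $\mathcal F=\emptyset$, and $V$ is irreducible. Then, with $4m$ channels, for every sufficiently small $\alpha$ there are $Q_i$-convex quadratics $f_i$ and a starting point for which $\|y^k\|$ grows exponentially, although $F$ is strongly convex on $V$.*

*(c) Suppose $\mathcal F=\emptyset$, $V$ is irreducible, and $Q\mathcal N\ne\{0\}$. If the $\partial f_i$ may be replaced by operators $Q_i+M_i$ with $M_i$ linear and monotone, then the divergence in (b) occurs whether or not the algorithm is compatible.*

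Part (c) applies to (1) whenever $\sum_i\mu_i=0$ and some $\mu_i\ne0$. Thus Prop. 1 cannot be obtained from the monotonicity of subdifferentials alone, for any purely proximal algorithm.

### Related Work and Contribution

Most convergence results for unmodified algorithms with non-smooth terms assume a strict surplus of convexity. This is the case for the Douglas-Rachford algorithm in [10]–[12], for the primal-dual algorithm in [13], and for an $m$-term product space algorithm, different from PPXA, in [14]. Other results adapt the iterations to the moduli, as do the quadratic shift of [1], the adaptive algorithm of [11], and progressive decoupling [15], [16]. The non-convex Douglas-Rachford theory of [17] requires a smooth term.

The closest work is that of Nilsson, Åkerman and Giselsson [18]. They determine when a Douglas-Rachford iteration with two different step-sizes converges for two convex functions, and they treat several algorithms that can be rewritten in that form. Combined with the shift of [1], their Thm. 3.3 shows that the Douglas-Rachford algorithm converges for two non-smooth terms with moduli $\pm\rho$ when $\alpha\rho<1-\lambda$. Their Lyapunov function contains a Bregman distance, and so does ours. In the same way, Ryu's theorem [4] gives a Douglas-Rachford counterpart of Prop. 3(c).

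In contrast, we treat all averaged algorithms at once, with any number of terms, and we determine when the passage to weakly convex terms is possible. To our knowledge, Props. 1–3 are new apart from such special cases.

Several of our tools are borrowed. Representations like (3) are used in [19], [20], and averaged algorithms with minimal memory are characterized in [8]. Adding a potential of the non-linearity to a quadratic Lyapunov function goes back to Popov [21]. Comparing a trajectory with its own shifts is the idea behind the multipliers of Zames and Falb [22]. The separation argument in Lemma 5 is the usual lossless S-procedure of performance estimation [23].

### Outline

We prove the convergence claim of Prop. 3(a) in Section II and the rate in Section III. Prop. 1 is deduced in Section IV. Section V proves Prop. 3(b) and (c), and Section VI proves Prop. 2. Section VII applies the compatibility test to two algorithms, and Section VIII is an outlook.

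## II. Convergence of Compatible Algorithms (Proof of Prop. 3(a))

Weak convexity adds the indefinite term $2\alpha\langle y+Wd,Qy\rangle$ to the usual descent inequality. This term cannot be bounded by a multiple of $\|d\|^2$, so a small step-size does not suffice to absorb it. We show that, up to terms that can be absorbed,

1. it consists of the increment of a quadratic form and of terms $\langle y_i^k,u_i^{k+1}-u_i^k\rangle$;
2. each of the latter terms is also an increment, because $u_i^k$ is a subgradient.

In this section and the next, $K$ denotes constants that depend only on the algorithm, $Q$ and $\sigma$, and $\alpha$ is assumed smaller than such a constant. These constants come from norms of fixed linear maps, or from quadratic inequalities that can be summed over channels. They are therefore independent of the number of channels.

### A. Estimates for a Single Step

For $\xi\in Z\times Y$, set
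$$b=u-\alpha Qy,\qquad \gamma_i(\xi)=\langle y_i,b_i\rangle,\qquad\gamma=\sum_i\gamma_i.$$
We call $\xi$ a *step* if $b_i\in\alpha\,\partial\tilde f_i(y_i)$ for all $i$. For small $\alpha$ we have $D_{ii}^{-1}+\alpha Q_i\succ0$ for $i\notin\mathcal F$, so each $z$ determines exactly one step.

If $\delta$ is a difference of two steps, then monotonicity and the Baillon-Haddad theorem [3] give
$$\gamma_i(\delta)\ge0\ \text{ for all } i,\qquad \|b_i\|\le K\alpha\|y_i\|,\quad\|b_i\|^2\le K\alpha\,\gamma_i(\delta)\ \text{ for }i\in\mathcal F. \tag{10}$$

**Lemma 1.** *Every $\xi\in Z\times Y$ satisfies*
$$\|\xi\|^2\le K\Big(\|z\|^2+\sum_{i\in\mathcal F}\|b_i\|^2+\sum_{i\notin\mathcal F}\max\{-\gamma_i(\xi),0\}\Big). \tag{11}$$
*In particular, $\|\delta\|\le K\|z(\delta)\|$ for a difference $\delta$ of two steps, and $T$ is Lipschitz.*

*Proof.* We have $y+Db=Cz-\alpha DQy$. Thus $y_i+D_{ii}b_i=w_i$, where
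$$\|w_i\|\le K\Big(\|z\|+\alpha\|y\|+\sum_{j<i}\|b_j\|\Big).$$
For $i\notin\mathcal F$, taking the inner product with $b_i$ gives $\|b_i\|^2\le K(\|w_i\|^2+\max\{-\gamma_i,0\})$. By induction on $i$, $\|b\|^2$ is at most the right side of (11) plus $K\alpha^2\|y\|^2$. The same bound follows for $\|y\|^2$, and the extra term is absorbed for small $\alpha$. Since $u=b+\alpha Qy$, this proves (11). The last claim follows by inserting (10) and absorbing once more. ∎

### B. Rewriting the Indefinite Term

Compatibility is used only in the next lemma.

**Lemma 2.** *There is a symmetric bilinear form $S$ on $Z\times Y$ such that, whenever $z(\eta)=d(\xi)$,*
$$-\langle y+Wd,Qy\rangle\le S(\xi,\eta)+\sum_iq_i\langle y_i,u_i(\eta)\rangle+K\|\eta\|^2.$$
*Here $y$ and $d$ are evaluated at $\xi$.*

*Proof.* Write $y=v+v'+w$ with $v\in\mathcal N$, $v'\in V\cap\mathcal N^\perp$ and $w\in V^\perp$. The linear function $w$ vanishes when $d=0$, so $\|w\|\le K\|d\|$. Also, $\langle v',Qv'\rangle\ge\kappa\|v'\|^2$ for some $\kappa>0$. Using $\langle v,Qv\rangle=0$ and (9), we get
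$$\begin{aligned}-\langle y+Wd,Qy\rangle&=\langle Hv,d\rangle-\langle v'+w+Wd,\,Q(v'+w)\rangle\\&\le\langle Hv,d\rangle-\kappa\|v'\|^2+K\|d\|\,(\|v'\|+\|d\|).\end{aligned}$$

Extend $\beta$ to $Z\times Y$ by replacing $Hy$ with $Hv$. Since $z(\eta)=d$,
$$\langle Hv,d\rangle=\beta(\xi,\eta)+\sum_iq_i\langle y_i,u_i(\eta)\rangle.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal C$, and define, for arbitrary arguments,
$$S(\xi,\eta)=\beta(\Pi\xi,\eta)+\beta(\Pi\eta,\xi)-\beta(\Pi\xi,\Pi\eta).$$
Because $\beta$ is symmetric on $\mathcal C$, the form $S$ is symmetric, and $S(\xi,\cdot)=\beta(\xi,\cdot)$ for $\xi\in\mathcal C$. Now $\mathcal C$ is the kernel of $\xi\mapsto(d,v')$. Therefore
$$|\beta(\xi,\eta)-S(\xi,\eta)|\le K(\|d\|+\|v'\|)\,\|\eta\|.$$
Finally, $\|d\|\le\|\eta\|$, and Young's inequality absorbs the terms in $\|v'\|$ into $-\kappa\|v'\|^2$. ∎

Define
$$S_\alpha(\xi,\eta)=S(\xi,\eta)+\alpha\sum_iq_i\langle y_i(\xi),Q_iy_i(\eta)\rangle,\qquad\Theta(\xi)=\|z\|^2-\alpha S_\alpha(\xi,\xi).$$
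By Lemma 1, a difference $\delta$ of two steps satisfies
$$\big|\Theta(\delta)-\|z(\delta)\|^2\big|\le K\alpha\|z(\delta)\|^2,\qquad 0\le\gamma(\delta)\le K\|z(\delta)\|^2. \tag{12}$$

**Lemma 3.** *Take two runs of (3). Let $\delta$ and $\delta^+$ be the differences of their steps at two consecutive iterations, and let $\eta=\delta^+-\delta$. Then*
$$\Theta(\delta^+)-\Theta(\delta)+\frac c2\|d(\delta)\|^2+\gamma(\delta)\le2\alpha\sum_iq_i\langle y_i(\delta),b_i(\eta)\rangle+K\alpha\|\eta\|^2. \tag{13}$$

*Proof.* Apply (8) to $\delta$, and note that
$$\langle y+Wd,u\rangle=\gamma+\langle Wd,b\rangle+\alpha\langle y+Wd,Qy\rangle.$$
Since $W_i=0$ for $i\notin\mathcal F$, (10) gives $2|\langle Wd,b\rangle|\le\gamma+K\alpha\|d\|^2$. Hence
$$\|z(\delta^+)\|^2-\|z(\delta)\|^2+\frac c2\|d\|^2+\gamma\le-2\alpha\langle y+Wd,Qy\rangle.$$
We have $z(\eta)=d(\delta)$, so Lemma 2 bounds the right side by
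$$2\alpha S_\alpha(\delta,\eta)+2\alpha\sum_iq_i\langle y_i(\delta),b_i(\eta)\rangle+K\alpha\|\eta\|^2.$$
By symmetry, $2S_\alpha(\delta,\eta)=S_\alpha(\delta^+,\delta^+)-S_\alpha(\delta,\delta)-S_\alpha(\eta,\eta)$, and (13) follows. ∎

### C. Proof of Convergence

The following standard argument takes the place of the Krasnosel'skiĭ-Mann theorem.

**Lemma 4.** *Let $T$ be continuous and have a fixed point. Suppose that for each fixed point $z^*$ there are a function $\mathcal L$ and positive constants $a_1,a_2,a_3$ with*
$$a_1\|z-z^*\|^2\le\mathcal L(z)\le a_2\|z-z^*\|^2,\qquad\mathcal L(Tz)\le\mathcal L(z)-a_3\|Tz-z\|^2.$$
*Then $z^k=T^kz^0$ converges to a fixed point.*

*Proof.* The sequence is bounded and $Tz^k-z^k\to0$, so it has a cluster point $z^*$, which is fixed. For this $z^*$, $\mathcal L(z^k)$ is non-increasing and tends to zero along a subsequence. Thus $z^k\to z^*$. ∎

A fixed point exists by $(\mathrm A_2)$ and consistency. Let $z^*$ be any fixed point and $\xi^*$ its step. We apply Lemma 3 to $\delta=\xi^k-\xi^*$. Write $y_i,b_i$ for the values at $\delta$, and $y_i^+,b_i^+$ for those at $\delta^+$.

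The convex function
$$\varphi_i(x)=\alpha\tilde f_i(y_i^*+x)-\alpha\tilde f_i(y_i^*)-\langle b_i^*,x\rangle$$
is non-negative, vanishes at $0$, and satisfies $b_i\in\partial\varphi_i(y_i)$. Therefore its conjugate satisfies $0\le\varphi_i^*(b_i)\le\gamma_i(\delta)$ and
$$0\le\varphi_i^*(b_i^+)-\varphi_i^*(b_i)-\langle y_i,b_i^+-b_i\rangle\le\langle y_i^+-y_i,b_i^+-b_i\rangle\le K\|\eta\|^2. \tag{14}$$
Here $\eta=\xi^{k+1}-\xi^k$ is itself a difference of steps, so $\|\eta\|\le K\|z^{k+1}-z^k\|$. Set
$$\mathcal L(z^k)=\Theta(\delta)-2\alpha\sum_iq_i\,\varphi_i^*(b_i).$$
For small $\alpha$, (12)–(14) show that Lemma 4 applies with $a_1=\frac12$, $a_2=2$ and $a_3=c/4$. Thus $z^k$ converges to a fixed point, and
$$\sum_{k\ge0}\|z^{k+1}-z^k\|^2\le\frac8c\,\|z^0-z^*\|^2. \tag{15}$$
By Lemma 1, $\xi^k$ converges to a step that is also an equilibrium. Its pair $(y,u)$ lies in $V\times V^\perp$, so $\lim y^k$ solves (2).

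## III. Convergence Speed of the Algorithms

For convex terms, (5) follows from (15) because $\|z^{k+1}-z^k\|$ is non-increasing. Here $T$ may be expansive. We show instead that a corrected average of the distances to all later iterates is non-increasing.

For two steps $\xi,\xi'$, let
$$\Delta_i(\xi,\xi')=\alpha\tilde f_i(y_i)+(\alpha\tilde f_i)^*(b_i')-\langle y_i,b_i'\rangle\ge0.$$
Then $\Delta_i(\xi,\xi')+\Delta_i(\xi',\xi)=\gamma_i(\xi-\xi')$. For any four steps,
$$\langle y_i(\xi_1-\xi_2),b_i(\xi_3-\xi_4)\rangle=\Delta_i(\xi_1,\xi_4)+\Delta_i(\xi_2,\xi_3)-\Delta_i(\xi_1,\xi_3)-\Delta_i(\xi_2,\xi_4). \tag{16}$$

Write $\Theta_{k,j}=\Theta(\xi^{k+j}-\xi^k)$ and $\gamma_{k,j}=\gamma(\xi^{k+j}-\xi^k)$. For $j\ge1$, apply Lemma 3 to the run and its shift by $j$, so that $\delta=\xi^{k+j}-\xi^k$. The steps involved are $\xi^k,\xi^{k+1},\xi^{k+j},\xi^{k+j+1}$. The sum of $\gamma$ over their six pairwise differences is
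$$\Gamma_{k,j}=\gamma_{k,1}+\gamma_{k,j}+\gamma_{k,j+1}+\gamma_{k+1,j-1}+\gamma_{k+1,j}+\gamma_{k+j,1}.$$
By (16), both $|\langle y_i(\delta),b_i(\eta)\rangle|$ and $|\gamma_i(\eta)|$ are at most $K\Gamma_{k,j}$. By (10), so is $\|b_i(\eta)\|^2$ for $i\in\mathcal F$. Hence (11) gives $\|\eta\|^2\le K(\|d(\delta)\|^2+\Gamma_{k,j})$. For small $\alpha$, (13) now yields
$$\Theta_{k+1,j}-\Theta_{k,j}+\gamma_{k,j}\le K_0\,\alpha\,\Gamma_{k,j} \tag{17}$$
with a fixed constant $K_0$.

Since the run is bounded, the following sums over $j\ge1$ are finite:
$$R_k=\sum_j\frac{\Theta_{k,j}}{2^j},\quad P_k=\sum_j\frac{\gamma_{k,j}}{2^j},\quad U_k=\sum_j\frac{\gamma_{k+j,1}}{2^j},\quad X_k=\sum_j\frac{\|z^{k+j}-z^k\|^2}{2^j}.$$
We have $\gamma_{k,1}\le2P_k$ and $2U_k=\gamma_{k+1,1}+U_{k+1}$. Consequently,
$$\sum_j2^{-j}\Gamma_{k,j}\le5P_k+2P_{k+1}+U_k\le9P_k+(4P_{k+1}+U_{k+1})-(4P_k+U_k).$$
Multiply (17) by $2^{-j}$ and sum over $j$. If $9K_0\alpha\le1$, we find that
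$$\mathcal M_k=R_k-K_0\alpha\,(4P_k+U_k)$$
is non-increasing.

By (12) and the triangle inequality, $|R_k-X_k|\le K\alpha X_k$ and $P_k,U_k\le KX_k$. So $\frac12X_k\le\mathcal M_k\le2X_k$ for small $\alpha$. The Cauchy-Schwarz inequality, $\sum_jj^22^{-j}=6$ and (15) give
$$\sum_k\mathcal M_k\le12\sum_k\|z^{k+1}-z^k\|^2\le\frac{96}c\,\|z^0-z^*\|^2.$$
A non-negative, non-increasing, summable sequence is $o(1/k)$, and its $k$th term is at most its sum divided by $k+1$. Since $\|z^{k+1}-z^k\|^2\le2X_k\le4\mathcal M_k$, we obtain (5). This completes the proof of Prop. 3(a). ∎

## IV. Algorithms with Scalar Coefficients (Proof of Prop. 1)

We show that an averaged scalar algorithm is dissipative, and that it is automatically compatible with scalar moduli.

### A. Averaged Algorithms are Dissipative

**Lemma 5.** *An averaged scalar algorithm satisfies (8), with a multiple of the norm in (4) and a map $W$ with scalar coefficients independent of $n$.*

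*Proof.* Let $g_0(\xi)=\|z+d\|^2+c\|d\|^2-\|z\|^2$. For $i\geq1$, let $g_i(\xi)=\langle y_i,u_i\rangle$ if $i\notin\mathcal F$, and $g_i(\xi)=\langle y_i,u_i\rangle-\|u_i\|^2/\sigma_0$ if $i\in\mathcal F$.

Suppose $g_i(\xi)>0$ for all $i\ge1$. The functions $f_i(x)=\langle u_i,x\rangle^2/(2\langle y_i,u_i\rangle)$ are admissible in Defn. 2. For them, $\xi$ is a step and $0$ is a fixed point, so $g_0(\xi)\le0$.

The values of $(g_0,\dots,g_m)$, over all $n$ and $\xi$, form a convex cone, because concatenating coordinates adds the values. We have just seen that this cone misses the open positive orthant. By separation, there are $t_0,\dots,t_m\ge0$, not all zero, with $\sum_it_ig_i\le0$ everywhere.

On an equilibrium with $y=(x,\dots,x)$ and $u=p$, we have $g_0=0$. Letting $x$ vary shows that $\sum_{i\ge1}t_ip_i=0$ whenever $\sum_ip_i=0$. Thus $t_1=\dots=t_m=t$. We claim that $t$ and $t_0$ are both positive.

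- If $t=0$, then $g_0\le0$ everywhere, and $z=0$ gives $B=0$. Every $(0,u)$ is then an equilibrium, contradicting consistency.
- If $t_0=0$, take $f_i=\sigma_0\|\cdot\|^2/4$. At any step, each $g_i$ with $i\ge1$ is a positive multiple of $\|y_i\|^2$. So $y=u=0$ for every $z$, and $C=0$. Then no equilibrium has $u=0$ and $y\ne0$, again contradicting consistency.

After rescaling the norm, the quadratic form $\Psi=-g_0-2\langle y,u\rangle$ therefore satisfies
$$\Psi+(2/\sigma_0)\|u_{\mathcal F}\|^2\ge0,\qquad \Psi=0\ \text{ on }\ker d, \tag{18}$$
where $u_{\mathcal F}=(u_i)_{i\in\mathcal F}$. It suffices to construct $W$ for $n=1$. Choose a decomposition $Z\times Y=\mathcal X_0\oplus \mathcal X_1\oplus \mathcal X_2\oplus \mathcal X_3$ with
$$\mathcal X_0=\ker d\cap\ker u_{\mathcal F},\qquad \mathcal X_0\oplus \mathcal X_1=\ker d,\qquad \mathcal X_0\oplus \mathcal X_2=\ker u_{\mathcal F}.$$
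The non-negative form in (18) vanishes on $\mathcal X_0$, so $\Psi$ does not depend on the component $\xi_0$. Writing $\Psi(\cdot,\cdot)$ for the associated bilinear form and using $\Psi(\xi_1)=0$, we get
$$\Psi(\xi)=\Psi(\xi_2)+\big[2\Psi(\xi_2,\xi_1+\xi_3)+\Psi(\xi_3,2\xi_1+\xi_3)\big].$$
The pair $(\xi_2,\xi_3)$ is a linear function of $d$, and $(\xi_1,\xi_3)$ is a linear function of $u_{\mathcal F}$. So the bracket equals $2\langle Wd,u\rangle$ for some $W$ with $W_i=0$ for $i\notin\mathcal F$. Since $\Psi(\xi_2)\ge0$ by (18), we obtain (8). ∎

### B. Equilibria

**Lemma 6.** *For a dissipative algorithm, every equilibrium $e$ and every $\xi$ satisfy*
$$\langle z(e),d(\xi)\rangle+\langle y(e),u(\xi)\rangle+\langle u(e),y(\xi)+Wd(\xi)\rangle=0. \tag{19}$$
*Moreover, the range of $d$ is $Z_0^\perp$, where $Z_0=\ker A\cap\ker C$.*

*Proof.* The difference of the two sides of (8) is a non-negative quadratic form that vanishes at $e$. Its derivative at $e$ is zero, which is (19). Taking $e=(z_0,0)$ with $z_0\in Z_0$ shows that the range of $d$ lies in $Z_0^\perp$. By consistency, $\dim\ker d=\dim Y+\dim Z_0$, so the two spaces have the same dimension. ∎

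The component of $z$ in $Z_0$ is thus neither read nor changed by the algorithm. Deleting it affects neither dissipativity nor compatibility, and we do so from now on. Then $d$ is onto, and each $(v,p)\in V\times V^\perp$ belongs to exactly one equilibrium. We denote this equilibrium by $[v,p]$ and write its state as
$$z=Ev+Gp, \tag{20}$$
with linear maps $E$ and $G$.

### C. Proof of Prop. 1

By rescaling the $f_i$ and $\alpha$, we may take $M=1$. By decreasing the positive $\mu_i$, we may take $\sum_i\mu_i=0$. Then $\mathcal N=V$.

The algorithm is dissipative by Lemma 5, and $H,E,G$ have scalar coefficients. So for $v=(x,\dots,x)$ and $v'=(x',\dots,x')$,
$$\langle Hv,Ev'+Gp'\rangle=a\,\langle x,x'\rangle+\sum_iq_i\langle x,p_i'\rangle$$
for some real numbers $a,q_1,\dots,q_m$. With these $q_i$, the form $\beta$ equals $a\langle x,x'\rangle$ on $\mathcal C$. It is symmetric, so Prop. 3(a) applies.

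It remains to check that the constants are uniform. The dimension $n$ is the number of channels. The objects $H$, $q$ and $S$ can be taken linear in $\mu$, and $\kappa$ does not enter Lemma 2 because $\mathcal N=V$. The constants are therefore bounded over all $|\mu_i|\le1$. ∎

## V. Divergent Spirals (Proof of Prop. 3(b) and (c))

In this section $\mathcal F=\emptyset$, so $W=0$ and $D$ is invertible. We complexify all spaces, write $\mathrm j=\sqrt{-1}$, and take inner products conjugate-linear in the first argument.

If $d(\xi)=\mathrm jt\,z(\xi)$ for some $t>0$, then $\xi^k=(1+\mathrm jt)^k\xi$ satisfies the linear equations in (3) and spirals outwards. We show that

1. such a spiral can be chosen with $\langle y_i,b_i\rangle=1$ for all $i$;
2. it is then a run of the algorithm for suitable quadratics.

### A. Slow Spirals

Let $\pi(\xi)=(\langle y_i,b_i\rangle)_{i=1}^m\in\mathbb C^m$. Let $\mathcal K_t$ be the convex cone generated by the vectors $\pi(\xi)$ with $d(\xi)=\mathrm jt\,z(\xi)$. Finally, let $\mathcal K$ consist of the vectors whose distance to $\mathcal K_t$ tends to zero as $t\downarrow0$. This is a closed convex cone.

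Fix a right inverse $d^\dagger$ of $d$. For a complex equilibrium $e$ and small $t$, the equation
$$\xi_t=e+\mathrm jt\,d^\dagger z(\xi_t)$$
has a unique solution. It is analytic in $t$, equals $e$ at $t=0$, and satisfies $d(\xi_t)=\mathrm jt\,z(\xi_t)$. In particular, $\pi(e)\in\mathcal K$.

**Lemma 7.** *Let $e=[v,p]$, with state $z_e$, lie in the complexification of $\mathcal C$. Then $\sum_i\pi_i(\xi_t)=t\,\chi(e)+O(t^2)$, where*
$$\chi(e)=\mathrm j\big(\|Gp\|^2-\|Ev\|^2\big)-\alpha\operatorname{Im}\langle Hv,z_e\rangle.$$

*Proof.* At $\xi_t$ we have $y=v+O(t)$, $u=p+O(t)$ and $d=\mathrm jt\,z_e+O(t^2)$. Applying (19) to $[v,0]$ and $[0,p]$ gives
$$\langle v,u\rangle=-\langle Ev,d\rangle,\qquad\langle p,y\rangle=-\langle Gp,d\rangle. \tag{21}$$
Since $\langle v,p\rangle=0$, we get, up to $O(t^2)$,
$$\langle y,u\rangle=\langle v,u\rangle+\langle y,p\rangle=\mathrm jt\big(\langle z_e,Gp\rangle-\langle Ev,z_e\rangle\big)=\mathrm jt\big(\|Gp\|^2-\|Ev\|^2\big).$$
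Since $\langle v,Qv\rangle=0$, (9) gives, up to $O(t^2)$,
$$\langle y,Qy\rangle=2\operatorname{Re}\langle Qv,y\rangle=t\operatorname{Im}\langle Hv,z_e\rangle.$$
The claim follows from $\sum_i\pi_i=\langle y,u\rangle-\alpha\langle y,Qy\rangle$. ∎

**Lemma 8.** *Under the assumptions of Prop. 3(b), for every small $\alpha$, the cone $\mathcal K$ contains all $w\in\mathbb C^m$ with $\operatorname{Re}\sum_iw_i\ge0$.*

*Proof.* Letting $s\to0$ in $\pi([sv,p/s])$ shows that $(\langle v_i,p_i\rangle)_i\in\mathcal K$ for all complex $v\in V$ and $p\in V^\perp$. A real vector $(a_i)$ annihilates all these vectors exactly when $\operatorname{diag}(a_iI)$ maps $V$ into itself. Its spectral projections then preserve $V$, so irreducibility forces the $a_i$ to be equal. Since $p$ may be multiplied by any complex number, $\mathcal K$ contains the complex hyperplane $\sum_iw_i=0$. Therefore
$$\mathcal K=\Big\{w:\sum_iw_i\in\Lambda\Big\}$$
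for a convex cone $\Lambda\subset\mathbb C$.

Suppose finitely many $e_l$ in the complexification of $\mathcal C$ satisfy $\sum_l\pi(e_l)=0$. For their spirals $\xi_{l,t}$, the vector $t^{-1}\sum_l\pi(\xi_{l,t})\in\mathcal K_t$ converges as $t\downarrow0$. By Lemma 7, $\sum_l\chi(e_l)\in\Lambda$. We use this observation three times.

Incompatibility implies $H\ne0$, so there is a real $v\in\mathcal N$ with $Qv\ne0$. Also, $E$ and $G$ are injective, because $CEv=v$ and $CGp=Dp$. Both $[0,Qv]$ and $[v,\alpha Qv]$ have $\pi=0$. Their values of $\chi$ are
$$\mathrm j\|GQv\|^2\qquad\text{and}\qquad\mathrm j\big(\alpha^2\|GQv\|^2-\|Ev\|^2\big).$$
So $\pm\mathrm j\in\Lambda$ for small $\alpha$.

It remains to find an element of $\Lambda$ with positive real part. On the real space $\mathcal C$, consider the skew forms
$$\Omega_0(e,e')=\langle Hv,z_{e'}\rangle-\langle Hv',z_e\rangle,\qquad\Omega_i(e,e')=\langle v_i,p_i'\rangle-\langle v_i',p_i\rangle.$$
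Incompatibility says that $\Omega_0$ is not a linear combination of $\Omega_1,\dots,\Omega_m$. By linear duality, there are finitely many pairs $(e_l,e_l')$ with
$$\sum_l\Omega_0(e_l,e_l')=-1,\qquad\sum_l\Omega_i(e_l,e_l')=0\quad(1\le i\le m).$$
For real $e,e'\in\mathcal C$, direct expansion and the symmetry of $Q_i$ give
$$\pi_i(e+\mathrm je')=\pi_i(e)+\pi_i(e')+\mathrm j\,\Omega_i(e,e'),\qquad\operatorname{Re}\chi(e+\mathrm je')=-\alpha\,\Omega_0(e,e'). \tag{22}$$
For real $e=[v,p]\in\mathcal C$, the equilibrium $\hat e=[v,2\alpha Qv-p]$ has $\pi(\hat e)=-\pi(e)$ and $\operatorname{Re}\chi(\hat e)=0$. Consider the family formed by all $e_l+\mathrm je_l'$, $\hat e_l$ and $\hat e_l'$. Its values of $\pi$ sum to zero, and its values of $\operatorname{Re}\chi$ sum to $\alpha>0$. ∎

### B. Proof of Prop. 3(b)

By Lemma 8, $\mathbf 1=(1,\dots,1)$ is interior to a simplex with vertices in $\mathcal K$. Approximating the vertices shows that $\mathbf 1\in\mathcal K_t$ for small $t>0$. By Carathéodory's theorem, $\mathbf 1$ is a sum of $2m$ vectors $\pi(\xi)$ with $d(\xi)=\mathrm jt\,z(\xi)$.

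We stack these vectors $\xi$ as $2m$ complex channels, that is, $4m$ real channels. The result satisfies $d=\mathrm jt\,z$ and $\langle y_i,b_i\rangle=1$ for all $i$. The Hermitian matrix
$$M_i=\frac1\alpha\Big(b_ib_i^*+I-\frac{y_iy_i^*}{\|y_i\|^2}\Big) \tag{23}$$
is positive definite, and $\alpha M_iy_i=b_i$. Let $f_i(x)=\frac12\langle x,(Q_i+M_i)x\rangle$, viewed as a function of the real channels. It is $Q_i$-convex, $F$ is strongly convex on $V$, and $u_i=\alpha\nabla f_i(y_i)$. Since $\nabla f_i$ is complex-linear, $(1+\mathrm jt)^k\xi$ is a run of (3). As $y\ne0$, the norm $\|y^k\|=(1+t^2)^{k/2}\|y\|$ grows exponentially. ∎

### C. Proof of Prop. 3(c)

We repeat the argument with $\operatorname{Re}\pi$ in place of $\pi$. As before, the limit cone in $\mathbb R^m$ contains the hyperplane $\sum_iw_i=0$.

By (9) and (21), $H=2GQ$ on $\mathcal N$. Choose $v\in\mathcal N$ with $Qv\ne0$, and let $e=[v,0]$ and $e'=[0,-Qv]$. Then $\Omega_0(e,e')=-2\|GQv\|^2<0$. By (22), over the family $e+\mathrm je'$, $\hat e$, $\hat e'$, the values of $\operatorname{Re}\pi$ sum to zero and those of $\operatorname{Re}\chi$ have a positive sum. So $\mathbf 1$ is again interior to the limit cone, and we obtain a spiral with $\operatorname{Re}\langle y_i,b_i\rangle=1$.

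Put $\theta_i=\operatorname{Im}\langle y_i,b_i\rangle/\|y_i\|^2$. Form (23) with $b_i-\mathrm j\theta_iy_i$ in place of $b_i$, and add $\mathrm j\theta_iI/\alpha$. The resulting $M_i$ is monotone and satisfies $\alpha M_iy_i=b_i$, so the spiral is a run. ∎

## VI. The Parallel Proximal Algorithm (Proof of Prop. 2)

### A. Convergence

Let $r_i=\alpha\mu_i/\omega_i$, so that $|r_i|<1-\lambda$ and $\sum_i\omega_ir_i\ge0$. We use the inner product $\sum_i\omega_i\langle a_i,a_i'\rangle$ on the product space. By $(\mathrm A_2)$, $z_i^*=v_i+\alpha p_i/\omega_i$ is a fixed point. Conversely, at any fixed point all $y_i$ equal a minimizer.

Take any fixed point, and subtract its values from $z$ and $y$. The relation between $z_i$ and $y_i$ then has two standard properties [3]. First, $u_i=z_i-y_i$ satisfies $\langle y_i,u_i\rangle\ge r_i\|y_i\|^2$. Second, $y_i=\nabla\Phi_i(z_i)$, where $\Phi_i$ is the conjugate of a $(1+r_i)$-strongly convex function. Thus $\Phi_i$ is convex, its gradient is $(1+r_i)^{-1}$-Lipschitz, and we may normalize it so that $\Phi_i(0)=0$ and $\nabla\Phi_i(0)=0$.

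The increment of $z$ is $d=-2\lambda\delta$, where $\delta_i=y_i-\bar y+\bar u$. Expanding gives $\langle z,\delta\rangle=\|\delta\|^2+\langle y,u\rangle$, so
$$\|z+d\|^2-\|z\|^2=-4\lambda(1-\lambda)\|\delta\|^2-4\lambda\langle y,u\rangle.$$
The vector $y_i-\delta_i$ does not depend on $i$, so $\sum_i\omega_ir_i\|y_i-\delta_i\|^2\ge0$. It follows that
$$\langle y,u\rangle\ge\sum_i\omega_ir_i\|y_i\|^2\ge\sum_i\omega_ir_i\big(2\langle y_i,\delta_i\rangle-\|\delta_i\|^2\big).$$
Combining the two relations, we obtain
$$\|z+d\|^2-\|z\|^2\le\sum_i\omega_i\Big(4r_i\langle y_i,d_i\rangle-\frac{1-\lambda-r_i}\lambda\|d_i\|^2\Big). \tag{24}$$

Now let
$$\mathcal L(z)=\sum_i\omega_i\big(\|z_i\|^2-4r_i\Phi_i(z_i)\big).$$
The $i$th bracket lies between $\|z_i\|^2$ and $\frac{1-r_i}{1+r_i}\|z_i\|^2$. Moreover,
$$0\le\Phi_i(z_i+d_i)-\Phi_i(z_i)-\langle y_i,d_i\rangle\le\frac{\|d_i\|^2}{2(1+r_i)}.$$
We use the left inequality if $r_i\ge0$ and the right one otherwise. With (24), this gives $\mathcal L(z+d)\le\mathcal L(z)-\sum_i\omega_ic_i\|d_i\|^2$, where
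$$c_i=\frac{1-\lambda-|r_i|}{\lambda}\times\begin{cases}1,&r_i\ge0,\\[2pt] \dfrac{1+|r_i|}{1-|r_i|},&r_i<0.\end{cases}$$
All $c_i$ are positive by (7), and Lemma 4 gives convergence.

### B. Sharpness of the Bound

Let $n=1$, $m=2$ and $\omega_1=\omega_2=\frac12$. Let $f_1$ be the characteristic function of $\{0\}$, which is $\rho$-convex, and let $f_2(x)=-\rho x^2/2$. With $r=2\alpha\rho<1$, (6) becomes
$$z^{k+1}=\begin{pmatrix}1-\lambda&\lambda\frac{1+r}{1-r}\\-\lambda&1-\lambda\end{pmatrix}z^k.$$
The eigenvalues are not real, and their squared modulus is $(1-\lambda)^2+\lambda^2\frac{1+r}{1-r}$. This is at least one exactly when $r\ge1-\lambda$, in which case no non-zero run converges. For $m>2$, divide $f_2$ and its weight into $m-1$ equal parts, started from the same point. ∎

### C. Discussion: Averagedness Cannot be Replaced by Convergence

In Prop. 1, it is not enough that the algorithm converges on all convex problems. Let $T$ be the PPXA map with $\lambda=\frac12$, and consider the consistent scalar algorithm
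$$z^{k+1}=T\big((4z^k-z^{k-1})/3\big). \tag{25}$$

For convex terms, $T$ is firmly non-expansive. Let $a_0,a_1,a_2$ be three consecutive iterates, measured from a fixed point. Dahlquist's identity for the two-step backward differentiation formula gives
$$0\ge2\langle3a_2-4a_1+a_0,a_2\rangle=\|a_2\|^2+\|2a_2-a_1\|^2-\|a_1\|^2-\|2a_1-a_0\|^2+\|a_2-2a_1+a_0\|^2.$$
So the run is bounded and its second differences tend to zero. These two facts force the first differences to zero, and the argument of Lemma 4 gives convergence.

Now take $n=2$, $\omega=(\frac14,\frac14,\frac12)$ and any $r\in(0,1)$. For $i=1,2$, let $\alpha f_i/\omega_i$ be $\frac r2\|x\|^2$ restricted to the line at angle $\pm\theta$ to the first axis. Let $\alpha f_3/\omega_3=-\frac r2\|x\|^2$. The moduli sum to zero, and $T$ is linear.

For small $h\neq0$, the equation $Tz=z/(1-h)$ is equivalent to $y_i+hu_i=(1-h^2)\bar y$ for all $i$. It has a solution with $\bar y=(1,0)$ if
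$$\frac{\cos^2\theta}{1+rh}+\frac1{1-rh}=\frac2{1-h^2},\qquad\text{that is,}\qquad\frac{(1-rh)(1-h^2)}{h^2}=-\frac{2(1-r^2)}{\sin^2\theta}.$$
As $\theta\to0$, there is a root $h\to0$. It satisfies $(1/h-r/2)^2=-2(1-r^2)/\sin^2\theta+O(1)$, so $\operatorname{Re}(1/h)\to r/2$.

The sequence $w^{-k}z$ solves (25) if $h=(1-w)(1-w/3)$, that is,
$$\frac1h=\frac32\Big(\frac1{1-w}-\frac1{3-w}\Big).$$
For the root $w\to1$, we get $\operatorname{Re}\frac1{1-w}\to\frac12+\frac r3$. Since this exceeds $\frac12$, we have $|w|<1$ for small $\theta$. The real or the imaginary part of $w^{-k}z$ is then an unbounded run, however small $r$ is.

## VII. Examples

**Example 1 (Primal-dual splitting).** Consider the cost $f_1(x)+f_2(x)+f_3(Lx)$. Suppose $f_1$ is smooth, $f_3$ is $\rho$-weakly convex, and $Q_1+Q_2\succeq\rho L^TL$. The Condat-Vũ algorithm [24], which reduces to the Chambolle-Pock algorithm for $f_1=0$, can be written as
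$$\begin{aligned}x^+&=J_{\tau\alpha f_2}\big(x-\tau\alpha\nabla f_1(x)-\tau L^Tp\big),\\ w&=J_{\alpha f_3/s}\big(p/s+L(2x^+-x)\big),\\ p^+&=p+s\big(L(2x^+-x)-w\big),\end{aligned}$$
where $\tau s\|L\|^2<1$. Here $z=(x,p)$, $y=(x,x^+,w)$, $u_3=p^+$ and $d=(d_x,d_p)$. Inequality (8) holds with equality for
$$\|z\|^2=\|x\|^2/\tau-2\langle Lx,p\rangle+\|p\|^2/s,\qquad c=1,\qquad Wd=(d_x,0,0).$$

For $v=(a,a,La)\in\mathcal N$, we have $(Q_1+Q_2)a=\rho L^TLa$. Hence
$$\langle Qv,2y+Wd\rangle=-\langle Q_1a,d_x\rangle+2\rho\langle La,\,d_p/s-Ld_x\rangle.$$
For an equilibrium with state $z'=(a',p')$, this gives
$$\langle Hv,z'\rangle=\langle Q_1a,a'\rangle+2\rho\langle La,La'\rangle-(2\rho/s)\langle La,p'\rangle.$$
So the algorithm is compatible, with $q=(0,0,-2\rho/s)$. It converges for small $\alpha$, without the strict surplus of convexity assumed in [13].

**Example 2 (Douglas-Rachford with a matrix modulus).** Let $f$ be $R$-convex and $g$ be $(-R)$-convex. The setting of [1] has $R=\rho I$. The Douglas-Rachford algorithm has
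$$y_1=z-u_1,\qquad y_2=z-2u_1-u_2,\qquad d=2\lambda(y_2-y_1).$$
It satisfies (8) with the squared norm $\|z\|_2^2/(2\lambda)$ and $c=(1-\lambda)/\lambda$. Its equilibria have $y=(x,x)$, $u=(p,-p)$ and $z=x+p$. From (9),
$$\beta=\lambda^{-1}\langle Rx,x'+p'\rangle-(q_1-q_2)\langle x,p'\rangle.$$
This can be made symmetric if and only if $R$ is a multiple of the identity. For any other $R$, Prop. 3(b) gives divergent multichannel examples at every small step-size.

Suppose, however, that $R$ is diagonal and $g$ is separable, as it is for thresholding penalties. We may then regard the $n$ summands of $g$ as separate terms, without changing the iterations. Giving the $j$th summand the coefficient $-R_{jj}/\lambda$, and $f$ the coefficient zero, makes $\beta$ symmetric. Separability of the penalty thus restores convergence for small $\alpha$.

## VIII. Outlook

For sums of terms with scalar moduli, every averaged scalar algorithm can be applied unchanged to weakly convex penalties, up to and including the point where the moduli sum to zero. With linear operators or matrix moduli, the answer depends on the algorithm, and compatibility provides the test.

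Two questions remain. The step-size bound in Prop. 1 is not optimized, and we found the best constant only for PPXA. Sharp constants would allow different algorithms to be compared by how much non-convexity they tolerate. Also, we proved the necessity of compatibility only for purely proximal algorithms. When gradient steps are present, smoothness restricts the possible spirals, and a weaker condition may suffice.
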